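\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}

\title{The value of shifted data for every task: An all-or-nothing law for the data usefulness coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dataset is often acquired before anyone knows how it will be used. Can one number describe its value for all uses? Under random distribution shift, the data usefulness coefficient (DUC) of Zhang and Rothenh\"ausler gives the gain from a new source for smooth parametric empirical risk minimization. We determine when it gives the value of the source in every decision problem. Suppose the target density has H\"older smoothness $s$ and the shifts act on about $m$ unknown regions of diameter at most $m^{-a}$. If $s>1/(2a)$, the shifted datasets can be converted, with vanishing total variation error, into an independent sample from the target whose size is given by the DUC. Conversely, for least favorable regions, they can be simulated from such a sample. The DUC then ranks sources correctly in minimax risk for every bounded loss. If $s\le 1/(2a)$, shifted sources add asymptotically nothing to the number of target observations that can be produced, and the ranking fails for some losses. The equivalent sample size can be estimated from histograms of a single covariate.
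\end{abstract}

\section{Introduction}

Suppose a hospital can pay to measure outcomes in one of several outside cohorts, each of which differs somewhat from its own patients. The data may be used for a regression this year, a random forest next year, and a hypothesis test after that. The hospital would like to know how many of its own patients each cohort is worth, and whether the answer depends on the analysis.

\citet{ZR25} answered this question for one type of analysis. When sources are random perturbations of a common population, their data usefulness coefficient $\rho^2$ is the fraction of excess risk that a new source removes from optimally weighted empirical risk minimization (ERM). It can be estimated without outcomes. The result concerns a smooth loss and a parameter of fixed dimension. Their experiments use random forests, and they note that the coefficient still ranks sources well there, although the theory does not apply. Two questions remain. Does the coefficient have a meaning for arbitrary learners? Could a better procedure extract more from a source than the coefficient suggests?

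\paragraph{Our contribution.} We answer both questions for a fixed target and an unknown partition into regions. The answer depends on whether the smoothness $s$ of the target exceeds $1/(2a)$, where $m^{-a}$ bounds the diameter of the regions.
\begin{itemize}
\item \textbf{An exact value for every task}: Above the threshold, correlated shifted datasets can be turned into $(1-\epsilon)n_{\rm eff}$ independent draws from the target. For least favorable partitions they can be simulated from $(1+\epsilon)n_{\rm eff}$ such draws. A new source multiplies $n_{\rm eff}$ by exactly $1/(1-\rho^2)$.
\item \textbf{A sharp limit}: At and below the threshold, the number of draws that can be produced collapses to the number of target observations already in hand. The DUC is a valid ranking for all losses if and only if $s>1/(2a)$.
\item \textbf{Estimation without outcomes}: Histograms of one continuous covariate estimate $n_{\rm eff}$ and $\rho^2$ consistently. No population summaries of the target are needed.
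\end{itemize}

\paragraph{Paper outline.} Section~\ref{sec:setting} gives the model and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the two main theorems. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:disc} describes what is left open. All proofs are in the appendices.

\paragraph{Why we work in total variation.} A central limit theorem says that an average of shifted data behaves like an average of $n_{\rm eff}$ target observations. A general learner uses much more than a few averages, and shifted data are clumped in ways that independent data are not. Closeness in total variation covers every use of the sample at once. Risk bounds, confidence statements and tests that are valid for independent target data remain asymptotically valid after conversion.

\section{Setting}\label{sec:setting}

An observation is a covariate--outcome pair, viewed as a point $x\in[0,1]^d$. The target $P_f$ has a density in the class $\cF=\cF(s,B_0)$, where $s>0$ and $B_0>1$. This means that $f\ge1/B_0$, that the derivatives of $f$ up to order $\lceil s\rceil-1$ are bounded by $B_0$, and that those of the highest order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $B_0$.

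Fix $0<a<1/d$ and put $\delta=m^{-a}$. A finite Borel partition $I=(I_j)$ of the cube is \emph{admissible} for $f$ if
\begin{itemize}
\item every region has diameter at most $\delta$ and $P_f$-probability at most $1/m$;
\item the regions of probability exactly $1/m$ have total probability at least $1-1/\log m$.
\end{itemize}
These are the equal-probability partitions of the random shift model, with a bound on the diameter and with a vanishing remainder allowed. The analyst does not know $I$.

The weight vectors $W_j=(W_j^{(1)},\dots,W_j^{(K)})$ are i.i.d.\ across regions, with a law that does not depend on $m$. Their coordinates are positive, have mean one and a finite exponential moment, and may be arbitrarily dependent. Source $k$ has density
\[
\frac{W_j^{(k)}}{\bar W_k}\,f(x)\quad\text{for }x\in I_j,\qquad \bar W_k=\sum_jW_j^{(k)}P_f(I_j).
\]
Given the weights, we observe independent samples of sizes $n_1,\dots,n_K$, where $m/n_k\to c_k\in(0,\infty)$. The first sample comes from the target, so $W^{(1)}=1$. Write $Q_{f,I}$ for the joint law of the samples, averaged over the weights. Define
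\[
\Sigma=\Cov(W)+\diag(c_1,\dots,c_K),\qquad \kappa=\kappa_K=\one^\intercal\Sigma^{-1}\one,\qquad n_{\rm eff}=\kappa m .
\]

\begin{remark}[Relation to the DUC]
The minimum of $\beta^\intercal\Sigma\beta$ subject to $\beta^\intercal\one=1$ is $1/\kappa$. The proof of Theorem~1 of \citet{ZR25} identifies $1-\rho^2$ with the ratio of these minima with and without source $K+1$. Thus
\begin{equation}\label{eq:duc}
\rho^2=1-\kappa_K/\kappa_{K+1}.
\end{equation}
We take \eqref{eq:duc} as the definition. The optimal $\beta$ need not be positive.
\end{remark}

\paragraph{Notation.} For a Markov kernel $T$, the law of the output on an input with law $Q$ is $TQ$. The law of $N$ independent target observations is $P_f^N$. A \emph{loss} is a function $\ell(f,\cdot)$ on a measurable action space with values in $[0,1]$; it may depend on $m$. For a given loss, $\cR(N)$ is the minimax risk over $\cF$ from $N$ target observations. Likewise $\cR^K$ is the minimax risk from the $K$ datasets, where the maximum is over $f\in\cF$ and admissible $I$. Randomized rules are allowed. Limits are taken as $m\to\infty$.

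\section{Related work}\label{sec:related}

\paragraph{Random distribution shift.} The model is due to \citet{JR22}. \citet{JR24} extended it to correlated sources and weighted ERM, and \citet{JER25} examined it empirically. Later work adds systematic shifts \citep{JinR26} and finds optimal linear adjustments from target summaries \citep{ZR26}. The closest result is that of \citet{LR25}. For one source with a randomly perturbed conditional law, they show that an effective sample size governs the rate of local polynomial regression, with a minimax lower bound up to constants in a Gaussian model. We consider perturbations of the joint law and several sources, and obtain the exact constant for all bounded losses together.

\paragraph{The value of a source.} Effective sample sizes defined through variances go back to survey sampling \citep{Kish}. Minimax values of source data in particular learning problems are studied by \citet{HK19} and \citet{HSK26}. \citet{Imm26} use Blackwell dominance to value knowledge of which source produced an observation.

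\paragraph{Comparison of experiments.} Our framework is that of \citet{LeCam}. Poissonization and localization by a pilot estimate are standard in the equivalence theory of density estimation \citep{Nus96,BCLZ}, where smoothness thresholds also occur \citep{BZ98}. Here the noise has an unknown dependence structure, and the threshold is set by its range. Producing data that pass as an independent sample is also the aim of sample amplification \citep{AGSV}.

\paragraph{Signed kernels.} Lemma~\ref{lem:key} combines two known devices. One is the Poisson estimator of an exponential \citep{Wagner,BPRF}. The other is the truncation of a signed kernel to a Markov kernel \citep{LBP24}. Unbiased estimators cannot in general be made nonnegative \citep{JT15}. Our contribution to this step is to show that the negative part is negligible under a variance inequality with the sharp constant. The proof of Theorem~\ref{thm:nothing} sends a nuisance variance to infinity, in the spirit of \citet{Dantzig}.

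\section{Measuring data usefulness for arbitrary decision problems}\label{sec:main}

Our first theorem compares the shifted datasets with target samples in both directions. It is proved in Appendices~\ref{app:forward} and~\ref{app:reverse}.

\begin{theorem}[Shifted data are worth $n_{\rm eff}$ target observations]\label{thm:all}
Let $s>1/(2a)$ and $\epsilon\in(0,1)$. Put $N_-=\lfloor(1-\epsilon)\kappa m\rfloor$ and $N_+=\lceil(1+\epsilon)\kappa m\rceil$.
\begin{enumerate}
\item[(i)] There are Markov kernels $T_m$ such that
\[
\sup_{f\in\cF}\ \sup_{I\text{ admissible}}\ \TV\big(T_mQ_{f,I},\,P_f^{N_-}\big)\to0 .
\]
\item[(ii)] There are Markov kernels $S_m$, and for each $f$ a mixture $\bar Q_f$ of the laws $Q_{f,I}$ over admissible $I$, such that
\[
\sup_{f\in\cF}\ \TV\big(S_mP_f^{N_+},\,\bar Q_f\big)\to0 .
\]
\item[(iii)] Uniformly over all losses, $\ \cR(N_+)-o(1)\le\cR^K\le\cR(N_-)+o(1)$.
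\end{enumerate}
\end{theorem}

\begin{remark}
A loss may be a rescaled and clipped excess risk, and it may vanish outside a submodel. Part (iii) therefore transfers minimax constants, and not only rates, for parametric and nonparametric problems within $\cF$. If the regions have diameter $O(m^{-1/d})$, part (i) applies for every $s>d/2$.
\end{remark}

The difficulty in (i) is that the variance and higher cumulants of a local count depend on the unknown partition. Adding noise to match a nominal variance leaves errors that accumulate over polynomially many neighborhoods. We instead split each neighborhood into separated pieces, which give independent unbiased estimates of the local density. From these we build an unbiased estimate of the \emph{entire desired output law}, and sample from it. Unbiasedness removes the dependence on the partition. The estimate is essentially nonnegative when the requested sample size is below $n_{\rm eff}$.

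The second theorem shows that nothing of this kind survives at lower smoothness. It is proved in Appendix~\ref{app:nothing}.

\begin{theorem}[Collapse at and below the threshold]\label{thm:nothing}
Let $s\le1/(2a)$, and suppose that the covariance matrix of $(W^{(2)},\dots,W^{(K)})$ is nonsingular. For every $\nu>1/c_1$ there is $\eta>0$ such that, for all large $m$ and $N=\lfloor\nu m\rfloor$:
\begin{enumerate}
\item[(i)] every Markov kernel $T$ has $\sup_{f,I}\TV(TQ_{f,I},P_f^N)>\eta$;
\item[(ii)] some loss has $\cR^K\ge\cR(N)+\eta/4$.
\end{enumerate}
\end{theorem}

Let $\nu^*$ be the supremum of the $\nu$ for which $\lfloor\nu m\rfloor$ target observations can be produced with uniformly vanishing error. Under the nonsingularity condition, the two theorems give
\[
\nu^*=\begin{cases}\one^\intercal\Sigma^{-1}\one,& s>1/(2a),\\ 1/c_1,& s\le1/(2a).\end{cases}
\]
The rate $1/c_1$ comes from returning the target sample. A rate above $\kappa$ would, by Theorem~\ref{thm:all}(ii), enlarge an independent sample by a constant factor. That is impossible: for a smooth centered $\psi\neq0$, the total variation distance between samples of size $\lfloor\nu m\rfloor$ from $1$ and from $1+\psi/\sqrt m$ has a limit that is strictly increasing in $\nu$.

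\begin{remark}[Exactly equal regions]\label{rem:equal}
Theorem~\ref{thm:all}(i) includes the partitions into exactly $m$ regions of probability $1/m$. The remainder in the definition of admissibility is used only for the converse statements. When $a<1/(4d)$, Lemma~\ref{lem:soft}(ii) removes it, and both theorems hold with exactly equal regions.
\end{remark}

\begin{corollary}[When the DUC is a universal ranking]\label{cor:rank}
Let $\cR^A$ and $\cR^B$ be the minimax risks after adding candidate $A$ or candidate $B$. If $s>1/(2a)$ and $\rho_A^2>\rho_B^2$, then $\cR^A\le\cR^B+o(1)$ uniformly over losses. Suppose instead that $s\le1/(2a)$, $K=1$, $A$ is shifted and $B$ is not. Then some losses have $\liminf(\cR^A-\cR^B)>0$, however large $\rho_A^2$ is and however small $\rho^2_B$ is.
\end{corollary}

\begin{corollary}[The gain for a black-box learner]\label{cor:curve}
Let $s>1/(2a)$ and fix $f$. Suppose that a learner trained on $n$ target observations has excess risk $e_n\ge0$, where $n^\alpha e_n$ converges in law to a variable with finite positive mean. Train it on the converted data, and let $\mathcal E^K$ be the mean of its excess risk clipped at $G/m^\alpha$. Using the same $\epsilon$ for $K$ and $K+1$ datasets,
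\[
\lim_{G\to\infty}\lim_{m\to\infty}\frac{\mathcal E^K-\mathcal E^{K+1}}{\mathcal E^K}=1-(1-\rho^2)^\alpha .
\]
\end{corollary}

\paragraph{Example 1 (independent shifts).} If the weights are independent across sources, then $n_{\rm eff}\sim n_1+\sum_{k\ge2}\{1/n_k+\Var(W^{(k)})/m\}^{-1}$. Above the threshold, each summand is a number of target observations that can actually be produced from source $k$.

\paragraph{Example 2 (different learners, one ranking).} A candidate with $\rho^2=1/2$ doubles $n_{\rm eff}$. A learner with $\alpha=1$ gains $50\%$, in agreement with the formula of \citet{ZR25}. A learner with $\alpha=1/2$ gains $29\%$. The gain depends on the learner, but the order of the candidates does not.

\section{Estimation of the equivalent sample size}\label{sec:est}

Split the range of one covariate into $L$ intervals of equal length. Let $H_{kl}$ be the fraction of dataset $k$ in interval $l$. Define a matrix $\hat\Omega$ by $\hat\Omega_{11}=1/n_1$, $\hat\Omega_{1k}=\hat\Omega_{k1}=0$ for $k\ge2$, and
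\[
\hat\Omega_{kk'}=\sum_{l=1}^L(H_{kl}-H_{1l})(H_{k'l}-H_{1l})-\frac1{n_1},\qquad k,k'\ge2 .
\]
This applies the test-function idea of \citet{JR24} to a growing family of indicators.

\begin{proposition}[One covariate suffices]\label{prop:est}
Let $s>0$, $L\to\infty$ and $L\delta\to0$. Then $m\hat\Omega\to\Sigma$ in probability, uniformly over $f$ and admissible $I$. Hence $\one^\intercal\hat\Omega^{-1}\one/n_{\rm eff}\to1$, and the plug-in estimate of \eqref{eq:duc} is consistent. If $s>1/(2a)$, the conversion in Theorem~\ref{thm:all}(i) can be carried out without knowing the law of the weights. The output then has a data-driven size, which is at least $N_-$ with probability tending to one.
\end{proposition}

The proof is in Appendix~\ref{app:est}. The estimator of \citet{ZR25} uses known target means and a number of covariates that tends to infinity after $m$. Here the dimension is fixed and there is a single limit.

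\section{Discussion}\label{sec:disc}

When the target is smooth at the scale of the perturbations, the DUC measures the information in a source, whatever is done with it afterwards. Otherwise its validity depends on the task. The losses in Theorem~\ref{thm:nothing} are constructed for the purpose, and the theorem does not say that shifted data are useless for ordinary prediction.

Several restrictions should be kept in mind. We take the target to be unperturbed, whereas \citet{ZR25} also allow $W^{(1)}$ to be random. We assume continuous data and exponential moments. The guarantees average over the shift, and the lower bounds are worst-case over partitions. Corollary~\ref{cor:curve} concerns learners run on converted data, not on the raw pooled data. Finally, the constants in the conversion grow quickly with $d$ and $s$, and we have not studied it numerically.

\section*{Appendix}
\appendix
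\section{Details of main results}

\subsection{Conventions}

The proofs use three lemmas from Appendix~\ref{app:support}, which can be read first. Constants $c,C$ and all $o(1)$ terms are uniform in $f$ and $I$. A quantity is \emph{negligible} if it is smaller than every inverse power of $m$ (of $r$ in Lemma~\ref{lem:key}). When a step of a construction cannot be carried out, the kernel returns an arbitrary output.

We divide the cube into \emph{blocks} of side $h$, and write $r=mh^d$. In every application $r$ grows as a positive power of $m$. On each block, $g$ denotes the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at the center, so $\sup|f-g|\le Ch^s$.

Two standard inequalities are used repeatedly. Poisson processes with intensities $\lambda,\lambda'$ satisfy
\begin{equation}\label{eq:poisson}
\TV^2\le\int(\sqrt\lambda-\sqrt{\lambda'})^2 .
\end{equation}
For independent centered variables and $p\ge2$, Rosenthal's inequality gives $E|\sum X_j|^p\le C_p\{(\sum E|X_j|^2)^{p/2}+\sum E|X_j|^p\}$.

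\subsection{Proof of Theorem~\ref{thm:all}(i)}\label{app:forward}

We produce $N$ observations for any $\beta$ and $N$ that satisfy
\begin{equation}\label{eq:budget}
\beta^\intercal\one=1,\qquad N\asymp m,\qquad N\beta^\intercal\Sigma\beta/m\le1-\epsilon .
\end{equation}
The kernel uses no other information about the weights. The theorem is the case $\beta=\Sigma^{-1}\one/\kappa$. Choose $a'\in(1/(2s),a)$ and $h=1/\lceil m^{a'}\rceil$, so that $mh^{2s}\to0$. Take $G$ and $B_1,\dots,B_q$ from Lemma~\ref{lem:labels} with $\eta=\epsilon/8$. Put $\bar N=(1+\epsilon/2)N$.

\emph{Step 1: removing the normalization.} Draw independent $\tau_k$, uniform on $[1-2m^{-1/3},1-m^{-1/3}]$. Keep the first $\mathrm{Poisson}(\tau_kn_k)$ observations of dataset $k$, and forget $\tau$. Enough observations are available with probability tending to one.

Given the weights, the laws of $\tau_k$ and $\tau_k\bar W_k$ differ in total variation by at most $Cm^{1/3}|\bar W_k-1|$. This has mean $O(m^{-1/6})$. With $\tau_k\bar W_k$ in place of $\tau_k$, the retained points form, conditionally, a Poisson process of intensity $\tau_kn_kW_j^{(k)}f$ on $I_j$. By \eqref{eq:poisson}, replacing $f$ by $g$ costs $O((mh^{2s})^{1/2})$.

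We may therefore assume that we observe processes $\Pi_k$ which, given $\tau$ and the weights, are independent and Poisson with intensities $\tau_kn_kW_j^{(k)}g$ on $I_j$. Condition on $\tau$ from now on. The restrictions of $(\Pi_1,\dots,\Pi_K)$ to different regions are then independent.

Let $\Pi=\sum_k\beta_k\Pi_k/n_k$ and $\bar\tau=\sum_k\beta_k\tau_k=1+o(1)$. For bounded $\psi$ we have $E\int\psi\,d\Pi=\bar\tau\int\psi g$, and
\begin{align}
\Var\int\psi\,d\Pi&=\sum_k\frac{\beta_k^2\tau_k}{n_k}\int\psi^2g+\Var\Big(\sum_k\beta_k\tau_kW^{(k)}\Big)\sum_j\Big(\int_{I_j}\psi g\Big)^2\nonumber\\
&\le(1+o(1))\frac{\beta^\intercal\Sigma\beta}{m}\int\psi^2g .\label{eq:var}
\end{align}
The inequality uses Cauchy--Schwarz and $\int_{I_j}g\le(1+o(1))/m$.

\emph{Step 2: independent unbiased estimates.} Let $R_0=\lceil m^{a''}\rceil$, where $0<a''<\min\{a-a',(1-a'd)/2\}$. Cut each of the $G^d$ subcubes of a block into $R_0$ equal parallel slabs. Remove from each slab the points within distance $\delta$ of its boundary. Let $A_i$ be the union, over the subcubes, of the $i$th trimmed slabs. Since $\delta R_0/h\to0$, the set $A_i$ occupies a fraction $(1-o(1))/R_0$ of every subcube. No region meets two of these sets, whether in the same block or in different blocks. Hence the vectors
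\[
X_i=\bar N\int\psi_{A_i}\,d\Pi,\qquad i=1,\dots,R_0,
\]
are independent, within and across blocks. Write $g=\sum_l\pi_lB_l$ on the block. By Lemma~\ref{lem:labels}, \eqref{eq:budget} and \eqref{eq:var},
\[
EX_i=\theta:=\bar N\bar\tau\pi,\qquad \theta_l\asymp r,\qquad \Cov(X_i)\preceq(1-\epsilon/3)R_0\,\diag(\theta).
\]

The contribution of region $j$ to $X_i$ is at most $CR_0$ times the number of points in $I_j\cap A_i$. That number is mixed Poisson, with $p$th moment at most $C_pm\int_{I_j\cap A_i}g$. These bounds sum over $j$ to $O(r/R_0)$, and $r\ge R_0$. Rosenthal's inequality gives $E|X_i-\theta|^p\le C_p(rR_0)^{p/2}$.

\emph{Step 3: sampling.} In each block, let $\hat\theta$ be the average of $\lceil R_0/\log m\rceil$ of the $X_i$, and let $R$ be the number that remain. The $L^p$ norms of $\hat\theta-\theta$ are $O(\sqrt{r\log m})$. So $|\hat\theta-\theta|\le\sqrt rR^{1/20}$ outside an event of negligible probability. Conditionally on such a $\hat\theta$, apply Lemma~\ref{lem:key} to the remaining vectors, with
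\[
\Phi(z)=e^{\hat\theta\cdot(z-\one)},\qquad \xi_i=X_i-\hat\theta,\qquad b=\theta-\hat\theta .
\]
Conditions (a) and (b) hold because $\hat\theta_l\asymp r$. Condition (c) holds with $\epsilon/4$, because $R/R_0\to1$ and $\hat\theta_l/\theta_l\to1$. Up to negligible error, the output consists of independent $\mathrm{Poisson}(\theta_l)$ counts. There are at most $m$ blocks, so the total error is negligible.

For each block and each $l$, draw the corresponding number of points from $B_l$. This gives a Poisson process of intensity $\bar N\bar\tau g$. By \eqref{eq:poisson}, it is within $o(1)$ of one with intensity $\bar N\bar\tau f$. The latter has at least $N$ points with probability tending to one, and $N$ of them chosen in random order have law $P_f^N$. All bounds are uniform in $\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:all}(ii) and (iii)}\label{app:reverse}

Use $h=1/(2\lceil\sqrt d/\delta\rceil)$ and $\gamma=r^{-9/20}$, as in Lemma~\ref{lem:soft}. Again $mh^{2s}\to0$. Take Lemma~\ref{lem:labels} with $\eta=\epsilon/8$, and write $\psi$ for $\psi_A$ when $A$ is the whole block. Let $R=\lfloor\sqrt r\rfloor$ and $\bar N=(1+\epsilon/2)\kappa m$.

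From the $N_+$ observations form two independent Poisson processes, a pilot of intensity $(\epsilon\kappa m/4)f$ and a main process of intensity $\bar Nf$. This costs $o(1)$, and so does replacing $f$ by $g$ in both.

\emph{Step 1: the least favorable mixture.} In each block, integrate $\psi$ against the pilot and divide by $\epsilon\kappa m/4$. This gives an unbiased estimate $\hat\pi$ of $\pi$. By Rosenthal's inequality, $m|\hat\pi-\pi|\le\sqrt rR^{1/30}$ in all blocks, outside an event of negligible probability. Condition on such a pilot, and set
\[
m_l=\lfloor(1-\gamma)m\hat\pi_l\rfloor=(1-\gamma+o(\gamma))\,m\pi_l .
\]
Let the list $(F_j)$ contain $m_l$ copies of $B_l$, for every $l$ and every block. Since $\sup|f-g|=o(m^{-1/2})=o(\gamma)$, we have $f-m^{-1}\sum_jF_j=(1+o(1))\gamma f$ uniformly. Lemma~\ref{lem:soft} applies, so the law $Q^*$ for this list is within $o(1)$ of a mixture of admissible laws. Define $\bar Q_f$ by averaging these mixtures over the pilot, conditioned as above. It remains to simulate $Q^*$ given the pilot.

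\emph{Step 2: reduction to counts.} Put $\lambda_k=(1+m^{-1/3})n_k/m$ and $\Lambda=\diag(\lambda)$. Consider processes that, given the weights, are independent and Poisson with intensities
\begin{equation}\label{eq:intensity}
\lambda_k\Big(mf+\sum_j(W_j^{(k)}-1)F_j\Big).
\end{equation}
The total intensity is $n_k(1+m^{-1/3})+O_P(\sqrt m)$. Choosing $n_k$ points at random from the $k$th process therefore yields $Q^*$ up to $o(1)$.

With probability tending to one, the $m_l$ weights attached to each $B_l$ sum to at least $m_l/2$ in every coordinate. The intensities are then at least $cm$. By \eqref{eq:poisson}, we may replace $f$ by $g$ in \eqref{eq:intensity}.

After this replacement, the processes are obtained by drawing counts $Y_{lk}$ and placing $Y_{lk}$ points from $B_l$ in dataset $k$. The counts are independent across blocks. Within a block their generating function is $\Phi(z)e^{b\cdot(z-\one)}$, where $b=m(\pi-\hat\pi)\otimes\lambda$ and
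\[
\Phi(z)=\prod_l\Big\{E\exp\sum_k\lambda_kW^{(k)}(z_{lk}-1)\Big\}^{m_l}\exp\Big\{(m\hat\pi_l-m_l)\sum_k\lambda_k(z_{lk}-1)\Big\}.
\]
The function $\Phi$ is known given the pilot.

\emph{Step 3: applying Lemma~\ref{lem:key}.} The covariance matrix of $\Phi$ is block diagonal, with $l$th block
\[
m\hat\pi_l\Lambda+m_l\Lambda\Cov(W)\Lambda=(1+o(1))\,m\pi_l\,\Lambda\Sigma\Lambda .
\]
Condition (a) follows from this and the exponential moment. At $z=e^{x+it}$, the $l$th expectation in $\Phi$ has modulus at most $E\exp\sum_k\lambda_kW^{(k)}(e^{x_{lk}}\cos t_{lk}-1)$. This bound is continuous and at most $1+C|x|$. It is strictly below one when $x=0$ and $t_l\ne0$, because the weights are positive. Compactness gives (b).

Split the main process at random into $R$ independent processes $\Pi_i$ of intensity $\bar Ng/R$. Put
\[
\xi_i=m\Big(\frac R{\bar N}\int\psi\,d\Pi_i-\hat\pi\Big)\otimes\lambda .
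\]
These are independent with mean $b$, and $|b|\le\sqrt rR^{1/20}$. The moment bounds in (c) follow from Rosenthal's inequality as before. Cauchy--Schwarz gives $\one\one^\intercal\preceq\kappa\Sigma$, and hence
\[
\frac1{R^2}\sum_i\Cov(\xi_i)\preceq(1+\epsilon/8)\frac{m^2}{\bar N}\,\diag(\pi)\otimes\Lambda\one\one^\intercal\Lambda
\preceq\frac{1+\epsilon/8}{1+\epsilon/2}\;m\,\diag(\pi)\otimes\Lambda\Sigma\Lambda .
\]
So (c) holds with $\epsilon/5$. The lemma simulates the counts in all blocks with negligible error, which proves (ii).

For (iii), composing any rule for $N_-$ target observations with $T_m$ gives the upper bound. Composing any rule for the shifted data with $S_m$ gives a rule for $N_+$ target observations. Its risk at $f$ is at most the original worst-case risk plus $o(1)$. The errors are bounded by total variation distances, so they do not depend on the loss. \qed

\subsection{Proof of Theorem~\ref{thm:nothing}}\label{app:nothing}

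Suppose that, along a subsequence, kernels $T_m$ produce $N=\lfloor\nu m\rfloor$ observations with uniformly vanishing error. The same then holds for the laws $Q^*$ of Lemma~\ref{lem:soft}. We show that $\nu\le1/c_1$, which proves (i). We pass to further subsequences as needed.

\emph{Step 1: shifts of hidden local strength.} Use $h$ and $\gamma$ from Lemma~\ref{lem:soft}. Group the blocks into $D=h^{-d}/2$ adjacent pairs, and put $M=m/D=2r$. Let $\chi_b$ equal $+1$ and $-1$ on the two halves of pair $b$, and zero elsewhere.

Let $m_0=\lfloor(1-\gamma)r\rfloor$, and draw $v_1,\dots,v_D$ independently and uniformly from $[0,1]$. For pair $b$, put in the list $(F_j)$ exactly $\lfloor v_bm_0\rfloor$ copies of the uniform density on each half. Add $2(m_0-\lfloor v_bm_0\rfloor)$ copies of the uniform density on the pair. Then $m^{-1}\sum_jF_j=m_0/r$, so Lemma~\ref{lem:soft} applies whenever $f=1+O(m^{-1/2})$. On pair $b$, the unnormalized density of source $k$ is
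\begin{equation}\label{eq:pair}
f+(z_{bk}+w_{bk}\chi_b)/\sqrt M .
\end{equation}
Here $\sqrt Mz_b$ is the sum of $W_j-\one$ over all list entries of the pair. The vector $\sqrt Mw_b$ is the sum over entries confined to the first half, minus the sum over those confined to the second.

The triples $(v_b,z_b,w_b)$ are i.i.d. They converge in law to $(v,\Xi',\sqrt v\,\Xi)$, where $v$ is uniform, $\Xi$ and $\Xi'$ are $N(0,\Cov(W))$, and all three are independent. Reset $(z_b,w_b)$ to zero if $|z_b|+|w_b|>\log m$. By Bernstein's inequality this changes the data law by $o(1)$. All source densities are now $1+o(1)$ uniformly.

\emph{Step 2: the local response of the kernel.} Let $Y_b$ be $\sqrt{mD}$ times the average of $\chi_b$ over the output. For an independent uniform sample, $Y_b$ converges in law to $Z\sim N(0,1/\nu)$. Fix a smooth odd function $\phi$ that is bounded together with its derivatives. For $f=1$, and for all $z,w\in\mathbb R^K$ with $|z|+|w|\le\log m$, define
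\[
\Psi_m(z,w)=\frac1D\sum_bE_{b,z,w}\,\phi(Y_b),\qquad \Theta_m(z,w)=\frac1D\sum_bE_{b,z,w}\,\phi(Y_b)^2 .
\]
Under $E_{b,z,w}$ we set $(z_b,w_b)=(z,w)$ in \eqref{eq:pair} and leave the other pairs random. The score for $w_k$ is
\[
S_{bk}=\sum_{x\text{ in dataset }k}\frac{\chi_b(x)}{\sqrt M+z_k+w_k\chi_b(x)} .
\]
It has mean zero and variance $1/c_k+o(1)$. The scores for $z_k$ also have bounded variance. The second derivatives of the log likelihood are bounded by $C(1+n_b/M)$, where $n_b$ counts the observations in the pair and has mean $O(M)$. Thus $\Psi_m$ and $\Theta_m$ have uniformly bounded derivatives of orders zero, one and two.

By the Arzel\`a--Ascoli theorem, $\Psi_m$, $\nabla\Psi_m$ and $\Theta_m$ converge locally uniformly to bounded functions $\Psi$, $\nabla\Psi$ and $\Theta$. Cauchy--Schwarz with the score $S_{b1}$ gives
\begin{equation}\label{eq:cs}
|\partial_{w_1}\Psi|^2\le\Theta/c_1 .
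\end{equation}

\emph{Step 3: two identities.} We claim that for $0<v<1$,
\begin{equation}\label{eq:ids}
E\,\Theta(\Xi',\sqrt v\,\Xi)=E\phi(Z)^2,\qquad \sum_{k=1}^KE\,\partial_{w_k}\Psi(\Xi',\sqrt v\,\Xi)=E\phi'(Z).
\end{equation}
By continuity it suffices to prove these after integration over an arbitrary interval $J\subset[0,1]$. Let $e_b=1\{v_b\in J\}$. When $f=1$, the mean of $D^{-1}\sum_be_b\phi(Y_b)^2$ equals $E[e_1\Theta_m(z_1,w_1)]$. Given $(v_b)$, the output is within $o(1)$ of a uniform sample, so this mean tends to $|J|E\phi(Z)^2$. This proves the first identity.

For the second, take a smooth function $0\le\zeta\le1$, compactly supported in the open unit cube, with integral $1-\omega$. Copy it onto every block. With independent random signs $u_b$, define
\[
f_t=1+\frac t{\sqrt m}\sum_bu_be_b\,\zeta\chi_b,\qquad U=\frac1{\sqrt D}\sum_bu_be_b\,\phi(Y_b).
\]
The H\"older norm of $f_t-1$ is at most $C_\zeta|t|m^{-1/2}h^{-s}$. This is $O(|t|)$ because $s\le1/(2a)$. So $f_t\in\cF$ for all $t$ in a fixed neighborhood of zero. Let $\mathbb P_t$ be the joint law of all variables when $f=f_t$.

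Under $\mathbb P_t$,
\begin{equation}\label{eq:U}
U\xrightarrow{d}N\big(t(1-\omega)|J|E\phi'(Z),\ |J|E\phi(Z)^2\big).
\end{equation}
To see this, replace the output by an independent sample from $f_t$. Condition on its numbers of points in the pairs, which are uniformly $(1+o_P(1))\nu M$. The $Y_b$ are then independent rescaled binomials, with means $(1+o(1))tu_be_b(1-\omega)/\sqrt D$. As a function of this mean, $E\phi(Y_b)$ vanishes at zero because $\phi$ is odd. By the binomial score formula, its derivative over the relevant range tends to $\nu E[Z\phi(Z)]=E\phi'(Z)$. Lindeberg's theorem gives \eqref{eq:U}.

Let $S_b=\sum_kS_{bk}$, evaluated at $(z_b,w_b)$. Let $S_b^\zeta$ be the same sum with $\zeta\chi_b$ in the numerator. Put $\Delta=D^{-1/2}\sum_bu_be_bS_b^\zeta$. The normalizing constants in \eqref{eq:pair} do not depend on $t$. Therefore $d\mathbb P_t/d\mathbb P_0=\prod_i(1+t\xi_i)$, with one factor per observation and $\sum_i\xi_i=\Delta$. Given $(u,v,z,w)$, the $\xi_i$ are independent, centered and $O(m^{-1/2})$. Their total variance converges in probability to a constant $\sigma^2$. Hence, under $\mathbb P_0$,
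\[
\log(d\mathbb P_t/d\mathbb P_0)=t\Delta-t^2\sigma^2/2+o_P(1),\qquad \Delta\xrightarrow dN(0,\sigma^2).
\]

Let $(U_*,\Delta_*)$ be a subsequential limit of $(U,\Delta)$ under $\mathbb P_0$. By Le Cam's third lemma \citep[Theorem 6.6]{vdV}, the limit under $\mathbb P_t$ is obtained by tilting with $e^{t\Delta_*-t^2\sigma^2/2}$. Equate the tilted mean of $U_*$ with the mean in \eqref{eq:U}, and differentiate at $t=0$. This is legitimate because both marginals are Gaussian. It gives
\[
E[U_*\Delta_*]=(1-\omega)|J|E\phi'(Z).
\]

Under $\mathbb P_0$ the signs are independent of everything else. Thus $EU^4\le3\sup\phi^4$, and since $E\Delta^2$ is bounded, $U\Delta$ is uniformly integrable. Averaging over the signs,
\[
E[U\Delta]=\frac1D\sum_bE[e_b\phi(Y_b)S_b^\zeta]=E\Big[e_1\sum_k\partial_{w_k}\Psi_m(z_1,w_1)\Big]+O(\sqrt\omega),
\]
because $E(S_b-S_b^\zeta)^2\le C\omega$. Letting $m\to\infty$ and then $\omega\to0$ proves the second identity.

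\emph{Step 4: analytic continuation.} We have $\Xi_1=0$, and $(\Xi_2,\dots,\Xi_K)$ is nondegenerate. The density of $\sqrt v\,(\Xi_2,\dots,\Xi_K)$ extends holomorphically to $\mathrm{Re}\,v>0$. Since $\Theta$ and $\nabla\Psi$ are bounded, the left sides of \eqref{eq:ids} are analytic on $(0,\infty)$. The identities therefore hold for \emph{all} $v>0$.

For $k\ge2$, Gaussian integration by parts gives $|E\,\partial_{w_k}\Psi(\Xi',\sqrt v\,\Xi)|\le C/\sqrt v$. Bound the term $k=1$ by \eqref{eq:cs} and the first identity, and let $v\to\infty$. We obtain
\[
E\phi'(Z)\le\big(E\phi(Z)^2/c_1\big)^{1/2}.
\]
Take $\phi(y)=n\tanh(y/n)$ and let $n\to\infty$. Then $1\le(\nu c_1)^{-1/2}$, which proves (i).

\emph{Step 5: a loss function.} We use the following form of the randomization criterion \citep[Chapter 2]{LeCam}. Let $(Q_\theta)$ be dominated and let $(P_\theta)$ be laws on a compact metric space. Suppose that no Markov kernel has $\sup_\theta\TV(TQ_\theta,P_\theta)\le\eta$. Then there are finitely many $\theta_i$, possibly repeated, and functions $\ell_i$ with values in $[0,1]$, such that every $T$ has $\max_i\int\ell_i\,d(TQ_{\theta_i}-P_{\theta_i})>\eta$.

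Apply (i) to the class $\cF(s,B_0')$ with $1<B_0'<B_0$; the resulting $\eta$ also works for $\cF$. The criterion gives pairs $(f_i,I^i)$ and functions $\ell_i$. Add to each $f_i$ a small multiple of a nonzero polynomial that integrates to zero over every region of $I^i$. In this way we make the $f_i$ distinct, keep them in $\cF$, and keep $I^i$ admissible. We can do so while moving each law involved by at most $\eta/4$.

Take the actions to be samples of size $N$. Define $\ell(f_i,\cdot)=\frac12(1+\ell_i-\int\ell_i\,dP_{f_i}^N)$, and $\ell(f,\cdot)=0$ for all other $f$. Reporting the sample shows that $\cR(N)\le1/2$. Every rule for the shifted data has worst-case risk at least $1/2+\eta/4$. \qed

\subsection{Proofs of Corollaries~\ref{cor:rank} and~\ref{cor:curve}}

By \eqref{eq:duc}, $\rho_A^2>\rho_B^2$ means $\kappa_A>\kappa_B$. Choose $\epsilon$ with $(1-\epsilon)\kappa_A>(1+\epsilon)\kappa_B$. Theorem~\ref{thm:all}(iii) and the monotonicity of $\cR(N)$ give the first claim of Corollary~\ref{cor:rank}. An unshifted candidate leaves us with at least $\lfloor\nu m\rfloor$ target observations for some $\nu>1/c_1$. So Theorem~\ref{thm:nothing}(ii) gives the second claim.

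For Corollary~\ref{cor:curve}, let $e$ be the limit of $n^\alpha e_n$. Theorem~\ref{thm:all}(i) gives $m^\alpha\mathcal E^K\to E\min\{((1-\epsilon)\kappa_K)^{-\alpha}e,\,G\}$. As $G\to\infty$, the limit of $\mathcal E^{K+1}/\mathcal E^K$ tends to $(\kappa_K/\kappa_{K+1})^\alpha=(1-\rho^2)^\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}

Let $E_l$ be the $l$th bin, $p_l=P_f(E_l)\asymp1/L$, and $Z_l=\sqrt{m/p_l}\,(H_{kl}-p_l)_{k\le K}$. It suffices to show that $\sum_lp_lZ_lZ_l^\intercal\to\Sigma$, because $\Sigma_{11}=c_1$ and $\Sigma_{1k}=0$ for $k\ge2$. With $P_k$ the law of source $k$,
\[
\bar W_k\{P_k(E_l)-p_l\}=\sum_j(W_j^{(k)}-1)d_{jl},\qquad d_{jl}=P_f(I_j\cap E_l)-p_lP_f(I_j).
\]
Here $|d_{jl}|\le1/m$ and $m\sum_jd_{jl}^2\le p_l$. We work on the event $\min_k\bar W_k\ge1/2$, whose probability tends to one. Since $mp_l\to\infty$, Rosenthal's inequality for the weights and for the samples bounds the eighth moments of $Z_l$ on this event.

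Call a bin regular if regions of probability below $1/m$ carry at most a fraction $(\log m)^{-1/2}$ of its mass. The other bins have total mass at most $(\log m)^{-1/2}$, so they contribute $o(1)$ in $L^2$. Regions that cross the boundary of a bin have total mass $O(\delta)=o(p_l)$. For distinct regular bins it follows that
\[
m\sum_jd_{jl}^2=(1+o(1))p_l,\qquad m\sum_jd_{jl}d_{jl'}=o(1/L).
\]
Apply Lindeberg's theorem to the samples given the weights, and then to the weights. It shows that $(Z_l,Z_{l'})$ converges to two independent $N(0,\Sigma)$ vectors along any sequence of such bins, densities and partitions. With the moment bound, the weighted sum has mean $\Sigma+o(1)$ and variance $o(1)$.

For the last claim, consider the symmetric matrix with entries $\sqrt{n_kn_{k'}}\,\hat\Omega_{kk'}$. It converges to a matrix that is at least the identity. Round its entries to a grid of mesh $\eta/K$ with an independent uniform offset, and undo the scaling to obtain $\tilde\Omega$. For almost every offset, the rounded matrix equals the rounding of the limit with probability tending to one. Given the offset, we may therefore treat $\tilde\Omega$ as nonrandom, with $(1-\eta)\Sigma\preceq\lim m\tilde\Omega\preceq(1+\eta)\Sigma$.

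Take $\beta\propto\tilde\Omega^{-1}\one$ and $N=\lfloor(1-2\eta)\one^\intercal\tilde\Omega^{-1}\one\rfloor$. Then \eqref{eq:budget} eventually holds with $\eta/2$ in place of $\epsilon$, and $\lim N/m\ge(1-3\eta)\kappa$. Choose $\eta=\epsilon/4$ and apply Appendix~\ref{app:forward}. \qed

\section{Proofs of supporting results}\label{app:support}

\subsection{Sampling from a law whose mean is only estimated}

Exponentials of vectors are taken coordinatewise, and dot products are bilinear.

\begin{lemma}\label{lem:key}
Fix $q$ and $\epsilon\in(0,1)$. Let $r\to\infty$, and let $R$ be an integer with $r^c\le R\le\sqrt r$. Let $\Phi$ be the generating function of a law on $\mathbb Z_+^q$ with mean $\mu$ and covariance $rV$. Let $\xi_1,\dots,\xi_R$ be independent random vectors with common mean $b$. Assume, with fixed constants:
\begin{enumerate}
\item[(a)] $|\mu|\le Cr$, the eigenvalues of $V$ lie in $[c,C]$, and for complex $|w|\le c$ the series converges and $\Phi(e^w)=\exp\{\mu\cdot w+rw^\intercal Vw/2+O(r|w|^3)\}$;
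\item[(b)] for every $t_0>0$ there is $c_0>0$ such that $|\Phi(e^{x+it})|\le e^{-c_0r}$ when $|x|\le c_0$, $t\in[-\pi,\pi]^q$ and $|t|\ge t_0$;
\item[(c)] $|b|\le\sqrt rR^{1/20}$, $\ R^{-2}\sum_i\Cov(\xi_i)\preceq(1-\epsilon)rV$, and $E|\xi_i-b|^p\le C_p(rR)^{p/2}$ for all $p\ge2$.
\end{enumerate}
Suppose that $\Phi(z)e^{b\cdot(z-\one)}$ is the generating function of a law $P^*$. Then a Markov kernel depending only on $\Phi$, $R$ and $\epsilon$ maps $(\xi_i)$ to a law at negligible total variation distance from $P^*$.
\end{lemma}

\begin{proof}
\emph{The kernel.} Let $R'=(1-\epsilon/4)R$ and draw an independent $J\sim\mathrm{Poisson}(R')$. If $J\le R$, let $k(y)$, $y\in\mathbb Z^q$, be the coefficients of
\[
\Phi(z)\prod_{i\le J}\Big(1+\frac{\xi_i\cdot(z-\one)}{R'}\Big).
\]
They are real and sum to one. Output a draw from the normalized positive part of $k$. If $J>R$, set $k=0$ and output anything.

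Put $L=R^{1/20}$, $a_i=\xi_i/(R'\sqrt r)$, $A=\sum_{i\le J}a_i$ and $S=\sum_{i\le J}a_ia_i^\intercal$. For $\zeta=x+it$ define
\[
u=\sqrt r\,(e^{\zeta/\sqrt r}-\one),\qquad \varphi(\zeta)=\Phi(e^{\zeta/\sqrt r})e^{-\mu\cdot\zeta/\sqrt r},\qquad \Gamma(\zeta)=\prod_{i\le J}(1+a_i\cdot u).
\]
Let $v=(y-\mu)/\sqrt r$. For $|x|\le c\sqrt r$, Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
k(y)=(2\pi\sqrt r)^{-q}\int_{\sqrt r[-\pi,\pi]^q}\varphi(\zeta)\Gamma(\zeta)e^{-v\cdot\zeta}\,dt .
\end{equation}

\emph{A good event.} Let $\mathcal G$ be the event
\[
J\le R,\qquad \max_i|a_i|\le L/\sqrt R,\qquad |A|\le3L,\qquad S\preceq(1-\epsilon/4)V .
\]
By (c), each $a_i$ is $O(R^{-1/2})$ in every $L^p$, and $\sum_{i\le R}|Ea_i|\le4L/3$. Also $\sum_{i\le R}Ea_ia_i^\intercal\preceq(1-\epsilon/3)V$ for large $r$. By Rosenthal's inequality, the centered sums of $a_i$ and of $a_ia_i^\intercal$ are $O(1)$ and $O(R^{-1/2})$ in every $L^p$. Since $P(J>R)\le e^{-cR}$, the probability of $\mathcal G^c$ is negligible.

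\emph{A bound on the integrand.} On $\mathcal G$, for $|x|=O(L^2)$ and all $t$ in the domain,
\begin{equation}\label{eq:envelope}
|\varphi(\zeta)\Gamma(\zeta)|\le\exp(3L|x|+C|x|^2-c|t|^2).
\end{equation}
To prove this, first let $|t|\le t_0\sqrt r$. Then $u=\zeta+O(|\zeta|^2/\sqrt r)$. Condition (a) and the inequality $\log|1+w|\le\mathrm{Re}\,w+|w|^2/2$ give
\begin{align*}
\log|\varphi|&\le-t^\intercal Vt/2+C|x|^2+Ct_0|t|^2,\\
\log|\Gamma|&\le\mathrm{Re}(A\cdot u)+\bar u^\intercal Su/2\le3L|x|+C|x|^2+t^\intercal St/2+(Ct_0+o(1))|t|^2 .
\end{align*}
Since $V-S\succeq\epsilon V/4$, a small fixed $t_0$ gives \eqref{eq:envelope} in this range. For $|t|>t_0\sqrt r$, condition (b) gives $|\varphi|\le e^{-c_0r+o(r)}$, while $|\Gamma|\le(C\sqrt r)^R=e^{o(r)}$. As $|t|^2\le Cr$, the bound holds there too.

\emph{The negative part is negligible.} Work on $\mathcal G$, and let $\mathcal Y=\{y:|v|\le L^2\}$. For $y\notin\mathcal Y$, take $x=v/|v|$ in \eqref{eq:cauchy}. This gives $|k(y)|\le\exp(3L+C-|v|)$. So $\sum_{y\notin\mathcal Y}|k(y)|$ is negligible.

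For $y\in\mathcal Y$, take $x=(V-S)^{-1}(v-A)$, which is $O(L^2)$. For $|t|\le L^{5/2}$ we have $|\zeta|^3\max_i|a_i|=O(L^{-3/2})$ and $(L|\zeta|^2+|\zeta|^3)/\sqrt r=o(1)$. Therefore
\[
\log\varphi=\zeta^\intercal V\zeta/2+o(1),\qquad \log\Gamma=A\cdot\zeta-\zeta^\intercal S\zeta/2+o(1).
\]
In this range the integrand of \eqref{eq:cauchy} equals
\[
(1+o(1))\exp\{-x^\intercal(V-S)x/2-t^\intercal(V-S)t/2\},
\]
so its integral has real part at least $ce^{-CL^4}$. By \eqref{eq:envelope}, the integral over $|t|>L^{5/2}$ has modulus at most $Ce^{CL^4-cL^5}$. Hence $k(y)>0$ on $\mathcal Y$. On $\mathcal G$, the conditional output law thus differs from $k$ by a negligible amount in $\ell^1$.

\emph{The mean of $k$.} Take $x=0$, so that $|u|\le|t|$. Averaging over the $\xi_i$ replaces $\Gamma$ by $(1+b\cdot u/(R'\sqrt r))^J$. Without the restriction $J\le R$, its mean would be $e^{b\cdot u/\sqrt r}$, and \eqref{eq:cauchy} would give $P^*(y)$. With $\theta=R/R'>1$, the omitted part has modulus at most
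\[
E\big[\theta^{J-R}(1+L|t|/R')^J\big]=\exp\{R(1-1/\theta-\log\theta)+\theta L|t|\}.
\]
Conditions (a) and (b) give $|\varphi(it)|\le e^{-c|t|^2}$. Hence $|Ek(y)-P^*(y)|\le e^{-cR+CL^2}$ for every $y$.

\emph{The bad event.} Although $k$ can be very large on $\mathcal G^c$, its second moment is bounded. At $x=0$ we have $|\mathrm{Re}\,u|\le|t|^2/\sqrt r$. Given $J\le R$, independence yields
\[
E|\Gamma|^2\le\exp\Big\{2\sum_i|Ea_i|\,|\mathrm{Re}\,u|+\sum_iE|a_i\cdot u|^2\Big\}\le\exp\{o(1)|t|^2+(1-\epsilon/3)\bar u^\intercal Vu\}.
\]
We also have $E|\Gamma|^2\le(Cr)^R$. Use the first bound for $|t|\le t_0\sqrt r$ and the second otherwise, as in the proof of \eqref{eq:envelope}. This gives $E|\varphi\Gamma|^2\le1$, and so $Ek(y)^2\le1$. By Cauchy--Schwarz, $E|k(y)|1_{\mathcal G^c}\le P(\mathcal G^c)^{1/2}$.

The output probability of each $y\in\mathcal Y$ therefore differs from $P^*(y)$ by a uniformly negligible amount. The set $\mathcal Y$ has polynomially many points and carries all but a negligible part of the output law. The claim follows.
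\end{proof}

\subsection{Writing the density as a mixture}

\begin{lemma}\label{lem:labels}
For every $\eta>0$ there are integers $G,q$, and known probability densities $B_1,\dots,B_q$ on each block, such that the following holds for small $h$ and all $f\in\cF$. On each block, $g=\sum_l\pi_lB_l$ with $\pi_l\asymp h^d$. Suppose that a set $A$ occupies the same fraction $\omega$ of each of the $G^d$ equal subcubes of the block. Then there is an $\mathbb R^q$-valued function $\psi_A$, vanishing off $A$ and not depending on $f$, with
\[
\int\psi_A\,g=\pi,\qquad \int\psi_A\psi_A^\intercal\,g\preceq\frac{1+\eta}{\omega}\diag(\pi),\qquad \sup|\psi_A|\le\frac C\omega .
\]
\end{lemma}

\begin{proof}
Rescale the block to the unit cube. Let $\mathcal P$ be the space of polynomials of degree at most $\lceil s\rceil-1$ in each variable. On each subcube take the tensor Bernstein basis of this degree. In total there are $q=(G\lceil s\rceil)^d$ functions. They are nonnegative, sum to one, and each has integral $1/q$. Multiply them by $q$ to obtain the $B_l$. Every $P\in\mathcal P$ has a unique expansion $P=\sum_l\mathcal L_l(P)B_l$, and $\mathcal L_l(1)=1/q$.

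By equivalence of norms on $\mathcal P$, the oscillation of $P$ on a subcube is at most $C\|P\|_2/G$, with $C$ independent of $G$. The same kind of bound holds for $|q\mathcal L_l(P)-P(x)|$ when $x$ lies in the subcube of $B_l$. For large $G$ it follows that
\[
\sum_l\mathcal L_l(P)^2\le\frac{1+C/G}{q}\|P\|_2^2,\qquad \int_AP^2\ge\omega(1-C/G)\|P\|_2^2 .
\]
Let the $l$th coordinate of $\psi_A$ be $1_A$ times the polynomial that represents $\mathcal L_l$ in the inner product of $L^2(A)$. Then $\int\psi_AP=\mathcal L(P)$. The two inequalities bound the largest eigenvalue of $\int\psi_A\psi_A^\intercal$ by $(1+C/G)/(q\omega)$. They also bound the $L^2$ norms of the representing polynomials by $C/\omega$, and hence their suprema.

Return to the original scale, where $\pi=h^d\mathcal L(g)$. On the block, $g$ equals $1+o(1)$ times a constant $g_0\asymp1$. So $\pi_l=(1+o(1))h^dg_0/q$. The claims follow when $G$ is large.
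\end{proof}

\subsection{Overlapping regions}

Finely interleaved regions behave like overlapping ones. Let $h=1/(2\lceil\sqrt d/\delta\rceil)$, so that two adjacent blocks together have diameter at most $\delta$. Let $\gamma=r^{-9/20}$.

\begin{lemma}\label{lem:soft}
Let $F_1,\dots,F_{m'}$ be probability densities, each supported in one block or in two adjacent blocks. Suppose that $m'\ge m-m/\log m$ and $f_0:=f-m^{-1}\sum_jF_j\ge0$. Let $Q^*$ be the law of the $K$ samples when source $k$ has density proportional to $f+m^{-1}\sum_j(W_j^{(k)}-1)F_j$.
\begin{enumerate}
\item[(i)] For fixed $m$, the law $Q^*$ is a total variation limit of mixtures of $Q_{f,I}$ over admissible $I$.
\item[(ii)] Suppose also that $a<1/(4d)$, that $f_0\asymp\gamma$ uniformly, and that the source densities are bounded below with probability tending to one. Then $Q^*$ is within $o(1)$ of a mixture over admissible partitions into exactly $m$ equally likely regions.
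\end{enumerate}
\end{lemma}

The conditions on $f_0$ and on the source densities in (ii) hold for the lists in Appendices~\ref{app:reverse} and~\ref{app:nothing}. This justifies Remark~\ref{rem:equal}.

\begin{proof}
(i) Put $\psi_j=F_j/(mf)$. In each block, split $1-\sum_j\psi_j$ into $n$ equal functions, and append these to the list with independent weights. For large $n$, each has $P_f$-integral at most $1/m$. By the law of large numbers, the data law for densities proportional to $f\sum_jW_j^{(k)}\psi_j$ tends to $Q^*$ as $n\to\infty$.

Fix $n$. Replace each $\psi_j$ by its $P_f$-conditional mean on a fine grid of cubes that refines the blocks. This preserves its integral and its supporting blocks. The change in the data law tends to zero as the grid is refined.

In each fine cube, choose a map $U$ into $[0,1)$ that is uniformly distributed under the normalized restriction of $P_f$. Draw an independent uniform $V$ for that cube. Cut $[0,1)$ into intervals of lengths $\psi_j$, and assign $x$ to $I_j$ when $U(x)+V$ modulo one lies in the $j$th interval. For every value of the $V$'s we have $P_f(I_j)=\int\psi_jf$. So $I$ is admissible, and $\bar W_k$ does not depend on the $V$'s.

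If no two observations share a fine cube, averaging their likelihood over the $V$'s gives exactly the likelihood for the densities $f\sum_jW_j^{(k)}\psi_j/\bar W_k$. The probability that two observations share a cube tends to zero as the grid is refined. This proves (i). When $m'=m$ nothing is appended, and all regions have probability $1/m$.

(ii) Order the blocks so that consecutive ones are adjacent. Lay their $f_0$-masses end to end, and cut the resulting interval into $m-m'$ pieces of length $1/m$. Each mass is of order $\gamma r/m$ and $\gamma r\to\infty$, so a piece meets at most two blocks. For each piece, append to the list the corresponding mixture of the normalized restrictions of $f_0$. The list now has $m$ entries, and (i) applies to it.

The effect on the source densities is to multiply $f_0$, in each block, by an average of weights with mean one and variance $O(1/(\gamma r))$. Given the weights, the squared Hellinger distance between the old and new samples is therefore $O_P(m\gamma/r)=O_P(mr^{-29/20})$. This tends to zero, because $r\ge m^{3/4}$ for large $m$.
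\end{proof}

\end{document}
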